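# The Number of Distinct LAD Estimates in Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose the least absolute deviation (LAD) estimate in the model $y_i=z_i'\beta+e_i$, $\beta\in\mathbb R^p$, is recomputed after each observation. It can return exactly to earlier values, and we count the number $N_n$ of distinct fits among the first $n$ sample sizes. The errors are i.i.d. and continuous, with median zero and a density that is positive and Hölder of order $1/2$ at zero. For an intercept and i.i.d. bounded covariates $x_i$ with a bounded density, we prove that with probability 1

$$
N_n\sim\frac{\pi}{4}\,\frac{E|x_1-x_2|}{(\operatorname{var}x_1)^{1/2}}\,\frac{n}{\log n}\quad(p=2),\qquad N_n\sim\gamma n\quad(p\ge3),
$$

where $0<\gamma<1$. For a linear time trend, $N_n\sim\kappa n^{2/3}$ with probability 1. None of the constants depends on the error distribution. A distribution-free asymptotic formula for $EN_n$ is obtained for every fixed design whose largest leverage is $o((\log n)^{-5})$.

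## 1. Introduction

In the linear model

$$
y_i=z_i'\beta+e_i,\qquad i=1,2,\ldots,\tag{1}
$$

with $z_i,\beta\in\mathbb R^p$, an LAD estimate $\hat\beta_n$ is a minimizer of

$$
\sum_{i=1}^n|y_i-z_i'b|.\tag{2}
$$

Babu (1989), extending Bahadur (1966), showed under mild conditions that with probability 1

$$
2f(0)S_n(\hat\beta_n-\beta)=\sum_{i=1}^n z_i\operatorname{sign}e_i+\text{remainder}.
$$

Here $S_n=\sum_{i\le n}z_iz_i'$ and $f$ is the error density. He and Shao (1996) and Arcones (1998) refined the estimate of the remainder. On a large scale, then, the sequence of estimates moves like a random walk in $p$ dimensions.

Babu's proof also uses the fact that an LAD fit passes through no more than $p$ observations. A unique fit passes through exactly $p$. So, unlike the least squares estimate, $\hat\beta_n$ moves on a discrete set and can revisit its earlier values. How many different values does it take?

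For the simple random walk, Dvoretzky and Erdős (1951) showed that the number of sites visited in $n$ steps is asymptotic to $\pi n/\log n$ in the plane, and to a multiple of $n$ in higher dimensions. The representation above cannot transfer this result to $\hat\beta_n$. Even for the median, its remainder is about $n^{1/4}$ times the size of a step (Kiefer 1967), whereas we are asking about exact equality of two estimates.

We show that the LAD estimate nevertheless obeys a law of this kind, and we find the constants. For a regression line on a random covariate, the proportion of sample sizes that produce a new line tends to zero. With two or more covariates it stays positive. A time trend gives the exponent $2/3$, which does not occur for the simple random walk in any dimension.

We have not found this count studied before. The closest work seems to be that of Portnoy (1991), who bounded the number of distinct regression quantiles when the sample is fixed and the quantile level varies. In the location case the order $\sqrt n$ is familiar from the analysis of streaming medians by Munro and Paterson (1980).

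## 2. Main Results

Throughout, the $e_i$ are i.i.d. with a continuous distribution function $F$. As in Babu (1989), we require that $F(0)=1/2$ and that near zero $F$ has a derivative $f$ with

$$
f_0=f(0)>0,\qquad |f(y)-f_0|\le C|y|^{1/2}.
$$

By equivariance we take $\beta=0$.

A set $h$ of $p$ indices is a *basis* if $D_h=|\det(z_j:j\in h)|>0$. Let $b_h$ be the fit through the observations in $h$. With the convention $\operatorname{sign}0=0$, put

$$
K_h=\Big\{\sum_{j\in h}a_jz_j:|a_j|\le1\Big\},\qquad s_i(b)=\operatorname{sign}(e_i-z_i'b),\qquad W_m(b)=\sum_{i\le m}z_is_i(b).
$$

With probability 1, no $b_h$ fits an observation outside $h$. For sample size $m\ge\max h$, the subdifferential of (2) at $b_h$ is then $K_h-W_m(b_h)$. Hence $b_h$ is an LAD estimate if and only if

$$
W_m(b_h)\in K_h,\tag{3}
$$

and it is the only one if $W_m(b_h)$ is an interior point (Koenker and Bassett 1978). When (3) holds we call $h$ *optimal at time $m$*. The corresponding $b_h$ are the vertices of the solution set.

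Let $N_n$ be the number of bases that are optimal at some time $m\le n$. When the estimates are unique, $N_n$ is the number of distinct values they take. Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent fair signs, independent of everything else.

**Theorem 1.** *Let $p\ge2$ and $z_i=(1,x_i')'$, where the $x_i$ are i.i.d., independent of the errors, bounded, and have a bounded density on $\mathbb R^{p-1}$. With probability 1, $\hat\beta_m$ is unique for all $m\ge p$ and the following hold.*

*(a) If $p=2$, then*

$$
\frac{\log n}{n}\,N_n\to\frac\pi4\,\frac{E|x_1-x_2|}{(\operatorname{var}x_1)^{1/2}}.
$$

*(b) If $p\ge3$, then*

$$
\frac{N_n}{n}\to\gamma=\frac{E(D\operatorname{cap}K)}{2^pE(D^2)}\in(0,1).
$$

In (b), $D$ and $K$ belong to the basis $\{1,\ldots,p\}$, and

$$
\operatorname{cap}K=\int_KP(w+X_t\notin K\text{ for all }t\ge1)\,\mu(dw).
$$

Here $X_t$ is a random walk, independent of $K$, with steps distributed as $\varepsilon_1z_1$. The measure $\mu$ is counting measure times Lebesgue measure on $\mathbb Z\times\mathbb R^{p-1}$.

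The limit in (a) is $\pi/4$ times the ratio of Gini's mean difference to the standard deviation. For a uniform covariate it equals $\pi/(2\sqrt3)$.

The next result needs a Brownian constant. For $\alpha=(\alpha_1,\alpha_2)$ with $0<\alpha_2<\alpha_1$, let

$$
J_\alpha=[\alpha_2-\alpha_1,\alpha_1-\alpha_2]\cup[\alpha_2,\alpha_1]\cup[-\alpha_1,-\alpha_2].
$$

With $B$ a standard Brownian motion, define

$$
\Phi_\alpha(T)=\iint_{\mathbb R^2} P\Big(x+B_t=0,\ \ y+\int_0^t(x+B_s)\,ds\in J_\alpha\ \text{ for some }t\le T\Big)\,dx\,dy,
$$

and $\Theta(\alpha)=\inf_{T>0}\Phi_\alpha(T)/T$.

**Theorem 2.** *Let $z_i=(1,i)'$. With probability 1,*

$$
\frac{N_n}{n^{2/3}}\to\kappa=\frac92\iint_{0<\alpha_2<\alpha_1<1}(\alpha_1-\alpha_2)\,\Theta(\alpha)\,d\alpha\in(0,\infty).
$$

*The number of distinct values among $\hat\beta_2,\ldots,\hat\beta_n$ has the same asymptotics, however these are chosen when they are not unique.*

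General fixed designs, and the sample median, are treated in Sect. 4.

## 3. Proofs of Theorems 1 and 2

By (3), each basis has its own random walk and is optimal when that walk lies in $K_h$. We use the strong representation to show that these walks are spread evenly over space. The number of bases seen in a block of time is then governed by the mean volume that $K_h$ sweeps out along a single walk. The treatment of this volume follows the ideas of Dvoretzky and Erdős (1951) and Spitzer (1964). The argument is carried out in six lemmas.

Call the settings of the two theorems Case 1 and Case 2. In Case 1 the estimates are unique for the following reason. For $m>p$, given $z_j$ $(j\in h)$ and any fixed signs, $\sum_{i\le m,\,i\notin h}\pm z_i$ has a density on a hyperplane $\{w_1=\text{constant}\}$. No facet of $K_h$ is parallel to this hyperplane, so the boundary of $K_h$ is almost surely avoided.

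Fix $\theta>1$ and $0<\delta<1$, and let $n\to\infty$ through the powers of $\theta$. Put

$$
L=\log n,\qquad\rho=L^2n^{-1/2},\qquad\mathcal B=\{b:\|b\|\le\rho\}.
$$

Let $\sigma=1$ in Case 1 and $\sigma=n^{-1/3}$ in Case 2. Let $u_n=n/L$ in Case 1 with $p=2$, and $u_n=n\sigma$ otherwise. Since $\sum L^{-2}<\infty$ along our sequence, random variables $Y_n$ satisfy

$$
E|Y_n|=O(n\sigma L^{-3})\quad\Longrightarrow\quad Y_n=o(u_n)\text{ with probability 1}.\tag{4}
$$

In Case 2 we replace $z_i$ by $(1,i/n)'$, which does not change the optimal bases. In both cases $\|z_i\|\le C$ for $i\le3n$, and the eigenvalues of $\bar S_m=\sum_{i\le m}Ez_iz_i'$ are of order $n$ for $\delta n/2\le m\le3n$.

The letters $c,C$ denote positive constants, and $\mathcal F_m$ is generated by the first $m$ observations. We write *w.o.p.* for "with probability $1-O(n^{-a})$ for every $a$". All our counts are polynomially bounded, so the exceptional events can be ignored in expectations.

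For nonrandom $b\in\mathcal B$, the conditional mean of $s_i(b)$ given $z_i$ is $-\eta_i$, where

$$
\eta_i=2F(z_i'b)-1=2f_0z_i'b+O(\rho^{3/2}).\tag{5}
$$

The first lemma is a version of Lemmas 4 and 6 of Babu (1989).

**Lemma 1.** *W.o.p., for all $m\le3n$ and $b\in\mathcal B$,*

$$
\|W_m(0)\|\le n^{1/2}L,\qquad\|W_m(b)-W_m(0)+2f_0\bar S_mb\|\le n^{0.3},\tag{6}
$$

*and all LAD estimates at times in $[\delta n,3n]$ lie in $\mathcal B$.*

*Proof.* The first bound follows from Hoeffding's inequality. For fixed $b$, the terms $z_i(s_i(b)-s_i(0))$ are independent and bounded, with total variance $O(n\rho)$. By (5) and Bernstein's inequality, the second bound holds w.o.p. with $n^{0.29}$ at all points $b^0$ of a $1/n$-net of $\mathcal B$. W.o.p., for each $b^0$ at most $L^2$ indices satisfy $|e_i-z_i'b^0|\le C/n$. This extends the bound to $\mathcal B$.

If $m\ge\delta n$ and $\|b\|=\rho$, then (6) gives $-b'W_m(b)>0$. As $-W_m(b)$ is a subgradient of the convex function (2), there is no minimizer outside $\mathcal B$. ∎

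Let $\Gamma=2\mathbb Z\times\mathbb R^{p-1}$ in Case 1 and $\Gamma=2\mathbb Z\times(2/n)\mathbb Z$ in Case 2. A signed sum of the $z_i$ over a given set of indices lies in a fixed coset of $\Gamma$. On each coset let $\lambda$ be the invariant measure with the same average density as Lebesgue measure. Thus $\lambda=2\mu$ in Case 1, and each point has mass $4/n$ in Case 2. Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density.

**Lemma 2.** *Let $I$ consist of $t\ge2$ consecutive indices in $[1,3n]$, let $\Sigma=\sum_{i\in I}Ez_iz_i'$, and let $b\in\mathcal B$. On its coset, $\sum_{i\in I}z_is_i(b)$ has a $\lambda$-density*

$$
\psi(w)=\varphi_\Sigma(w+2f_0\Sigma b)+O\big(t^{-1/5}(\det\Sigma)^{-1/2}\big),
$$

*uniformly in $I,b,w$. Here $\det\Sigma$ is of order $t^p$ in Case 1 and $t^4/n^2$ in Case 2.*

*Proof.* We invert the characteristic function $\phi(\omega)$ over a fundamental domain of the dual of $\Gamma$. Put $\zeta=\Sigma^{1/2}\omega$. In both cases $\|\Sigma^{-1/2}z_i\|\le Ct^{-1/2}$ for $i\in I$. Also $t^{1/2}\rho^{3/2}=O(t^{-1/5})$. So for large $t$ and $\|\zeta\|\le t^{1/10}$, Taylor's formula and (5) give

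$$
\log\phi(\omega)=-2\mathrm if_0\omega'\Sigma b-\tfrac12\|\zeta\|^2+O(t^{-1/5}\|\zeta\|).
$$

It remains to bound $\phi$ on the rest of the domain.

In Case 1 the domain is $|\omega_1|\le\pi/2$. The law of one step dominates half the law of $\varepsilon_1z_1$. Its characteristic function is therefore bounded in modulus by

$$
\tfrac12+\tfrac12|E\cos\omega'z_1|\le\exp(-c\min(1,\|\omega\|^2)).
$$

It also has bounded $L^2$ norm, by Plancherel's theorem. These two facts suffice.

In Case 2 write $\omega'z_i=\vartheta_1+j\vartheta_2$ with $j=i-\min I$, and use the domain $|\vartheta_1|,|\vartheta_2|\le\pi/2$. Then $|\phi|\le\exp(-\frac14\sum_j\sin^2(\vartheta_1+j\vartheta_2))$. The sum is at least

$$
\tfrac12\big(t-|\sin t\vartheta_2/\sin\vartheta_2|\big)\ge ct\min(1,t^2\vartheta_2^2).
$$

It is also at least $ct\vartheta_1^2$ if $t|\vartheta_2|\le|\vartheta_1|/2$. Hence $|\phi|\le\exp(-c\min(t,\|\zeta\|^2))$. The domain has volume $O(t^2)$ in the variable $\zeta$, and the result follows. ∎

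For $m\ge\max h$ define the swept set

$$
\mathcal C_h(b;m,t)=\bigcup_{0\le s<t}\big(K_h-W_{m+s}(b)+W_m(b)\big).
$$

The basis $h$ is optimal at some time in $[m,m+t)$ exactly when $W_m(b_h)\in\mathcal C_h(b_h;m,t)$. We measure this set by $\lambda$ on the coset that contains $W_m(b_h)$.

In Case 2 it helps to pass from $W_m=(w_1,w_2)'$ to the coordinates

$$
U_m=w_1,\qquad V_m=mw_1/n-w_2.
$$

This shear preserves $\Gamma$, and

$$
U_{m+1}=U_m\pm1,\qquad V_{m+1}=V_m+U_m/n.
$$

For $h=\{i,j\}$ with $i<j$, put $\alpha_1=(m-i)/n$ and $\alpha_2=(m-j)/n$. Then (3) says that one of the following holds:

$$
U_m=0,\ |V_m|\le\alpha_1-\alpha_2;\qquad U_m=\pm1,\ \pm V_m\in[\alpha_2,\alpha_1];\qquad U_m=\pm2,\ \pm V_m=\alpha_1+\alpha_2.\tag{7}
$$

**Lemma 3.** *Fix $b\in\mathcal B$ and the vectors $z_j$, $j\in h$. Let $m\ge\max h$, $t\ge n^{2/3}$ and $m+t\le3n$.*

*(a) $E\,\lambda(\mathcal C_h(b;m,t))^2\le C(t\sigma)^2$.*

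*(b) For every $w$, the probability that $w+W_{m'}(b)-W_m(b)\in K_h$ for some $m'\in[m+t,2n]$ is at most*

- *$C\log(4n/t)/L$ in Case 1 with $p=2$;*
- *$Ct^{-1/2}$ in Case 1 with $p\ge3$;*
- *$Cn^{2/3}/t$ in Case 2.*

*Proof.* (a) This is clear in Case 1. In Case 2, let $M$ be the largest displacement of $U$ during the $t$ steps. By (7), a starting point in the swept set satisfies

$$
|U|\le M+2,\qquad|V|\le C+2t(M+1)/n.\tag{8}
$$

If $t=O(n^{2/3})$, the drift $O(t\rho)$ is negligible and $n^{-1/3}M$ has uniformly sub-Gaussian tails. So the measure of the region (8) has $L^2$ norm $O(n^{1/3})$. For larger $t$, split the time interval into pieces of length about $n^{2/3}$.

(b) For $p\ge3$, sum the bound $Cs^{-p/2}$ of Lemma 2 over $s\ge t$.

In Case 2, Lemma 2 and (a) bound the probability of a hit between times $m+s$ and $m+s+n^{2/3}$ by $Cns^{-2}n^{1/3}$. Summing over such intervals gives the claim.

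For $p=2$ in Case 1, take a fixed ball containing the unit neighbourhood of every $K_h$. By Lemma 2, the expected number of visits to this ball during $[m+t,3n]$ is at most $C\log(4n/t)$. After a hit of $K_h$, the walk is in the ball $s$ steps later with probability at least $c/s$, for all large even $s\le n^{1/2}$. So a hit is followed by at least $cL$ visits on average, and the claim follows. ∎

Now put

$$
g=\lfloor nL^{-2p-28}\rfloor,\qquad k=\lfloor nL^{-A}\rfloor,
$$

where $A\ge2p+28$ will be fixed in Lemma 5. Cover the times in $(\delta n,n]$ by consecutive blocks $[l,l+k)$.

Call $h$ *regular* if $b_h\in\mathcal B$ and, in Case 2, also $D_h\ge L^{-7}$. Let $\mathcal V_l$ be the set of regular bases $h\subset[1,l-g]$ that are optimal at some time in $[l,l+k)$. Let $R_l=|\mathcal V_l|$.

**Lemma 4.** *(a) The expected number of bases outside $\mathcal V_l$ that are optimal at some time in $[l,l+k)$ is $O(k\sigma L^{-3})$.*

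*(b) W.o.p., for all $m\in[\delta n,2n]$ and $n^{2/3}\le t\le k$, at most $t\sigma L^{11}$ regular bases $h\subset[1,m]$ are optimal during $[m,m+t)$.*

*Proof.* (a) By Lemma 1 we need only consider $b_h\in\mathcal B$. This requires $|e_j|\le C\rho$ for all $j\in h$, and so has probability $O(\rho^p)$.

Condition on the observations in $h$ and let $m=\max(l,\max h)$. The set $[1,m]\setminus h$ contains $cn$ consecutive indices, so $W_m(b_h)$ has density $O(n^{-p/2})$ by Lemma 2. By Lemma 3(a), each basis therefore contributes $O(n^{-p}L^{2p}k\sigma)$ to the expectation. There are $O(gn^{p-1})$ bases with $l-g<\max h<l+k$. In Case 2 there are $O(n^2L^{-7})$ bases with $D_h<L^{-7}$. This proves (a).

(b) In Case 1 this follows from uniqueness. In Case 2 it is enough to obtain the bound $Cn^{1/3}L^{10}$ for $t=\lceil n^{2/3}\rceil$.

Put $b^*=(2f_0\bar S_m)^{-1}W_m(0)$. It is $\mathcal F_m$-measurable and lies in $\mathcal B$ w.o.p. Conditioning on $\mathcal F_m$, we find that w.o.p., for all $m'\in[m,m+t)$,

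$$
\|W_{m'}(0)-W_m(0)\|\le n^{1/3}L,\qquad\Big|\sum_{m<i\le m'}s_i(b^*)\Big|\le n^{1/3}L,\qquad\Big|\sum_{m<i\le m'}s_i(b^*)\frac{i-m}n\Big|\le L.
$$

Likewise, w.o.p. at most $L^2$ indices $i\in(m,m+t)$ satisfy $|e_i-z_i'b^*|\le Cn^{-2/3}L$.

Suppose a regular $h\subset[1,m]$ is optimal at $m'$. Then $\|W_{m'}(b_h)\|\le C$, so (6) gives $\|b_h-b^*\|\le Cn^{-2/3}L$. Consequently

$$
W_m(b_h)=-\sum_{m<i\le m'}z_is_i(b^*)+O(L^2).
$$

Since $z_i=z_m+(0,(i-m)/n)'$, the set $K_h-W_m(b_h)$ lies within $CL^2$ of the segment $\{az_m:|a|\le n^{1/3}L\}$.

These sets are subdifferentials of one convex function at distinct points, so their interiors are disjoint. Each has area $4D_h\ge4L^{-7}$, and they lie in a region of area $O(n^{1/3}L^3)$. Their number is therefore $O(n^{1/3}L^{10})$. ∎

For $h\subset[1,l-g]$, let $v_h$ be the mean of $\lambda(\mathcal C_h(0;l,k))$ given $z_j$, $j\in h$. It involves only fair signs, and $v_h=O(k\sigma)$. Define

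$$
r_l=\frac1{2^p\det\bar S_l}\sum_hE(D_hv_h)=O(k\sigma).\tag{9}
$$

The sum is over the bases $h\subset[1,l-g]$, restricted in Case 2 to $D_h\ge L^{-7}$. The next lemma is the main step.

**Lemma 5.** *If $A$ is large enough, then uniformly in $l$,*

$$
E\big|E(R_l\mid\mathcal F_{l-g})-r_l\big|=O(k\sigma L^{-3}).
$$

*Proof.* In this proof the exponents $C$ do not depend on $A$. Let $\Sigma=\bar S_l-\bar S_{l-g}$ and $\xi=W_{l-g}(0)$. The eigenvalues of $\Sigma$ are at least $nL^{-C}$. Hence

$$
\varphi_\Sigma\le n^{-p/2}L^C,\qquad\|\nabla\varphi_\Sigma\|\le n^{-(p+1)/2}L^C.
$$

Condition on $\mathcal F_{l-g}$, and suppose that (6) holds at $m=l-g$. Let $h\subset[1,l-g]$ be regular, and put $b=b_h$ and $\mathcal C=\mathcal C_h(b;l,k)$. The increment $W_l(b)-W_{l-g}(b)$ has the density $\psi$ of Lemma 2 and is independent of $\mathcal C$. Thus the conditional probability that $h\in\mathcal V_l$ is the conditional mean of

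$$
\int_{\mathcal C}\psi\big(w-W_{l-g}(b)\big)\,\lambda(dw).
$$

By (6),

$$
-W_{l-g}(b)+2f_0\Sigma b=2f_0\bar S_lb-\xi+O(n^{0.3}).
$$

Also, w.o.p. $\mathcal C$ lies in the ball of radius $Ck^{1/2}L$. So Lemma 2 shows that the integrand is

$$
\varphi_\Sigma(2f_0\bar S_lb-\xi)+O(n^{-p/2}L^{C-A/2}).
$$

The law of $(z_i,s_i(b))_{l<i<l+k}$ has density $\Lambda=\prod(1-s_i\eta_i)$ relative to its law at $b=0$. Under the latter,

$$
E(\Lambda-1)^2\le e^{Ck\rho^2}-1=O(L^{4-A}).
$$

By Lemma 3(a) and the Cauchy–Schwarz inequality, the conditional mean of $\lambda(\mathcal C)$ is $v_h+O(k\sigma L^{2-A/2})$. Therefore

$$
P(h\in\mathcal V_l\mid\mathcal F_{l-g})=v_h\varphi_\Sigma(2f_0\bar S_lb_h-\xi)+O(n^{-p/2}k\sigma L^{C-A/2}).
$$

The expected number of regular bases is $O(n^{p/2}L^{2p})$. For large $A$, it follows that $E(R_l\mid\mathcal F_{l-g})$ differs from $\Psi(\xi)$ by $O(k\sigma L^{-3})$ in $L^1$, where

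$$
\Psi(x)=\sum_{h\subset[1,l-g]\text{ regular}}v_h\varphi_\Sigma(2f_0\bar S_lb_h-x).
$$

Writing $\varphi_\Sigma$ as a Fourier integral gives

$$
E\sup_x|\Psi(x)-E\Psi(x)|\le\varphi_\Sigma(0)\sup_\omega\Big\{\operatorname{var}\sum_hv_he^{\mathrm i\omega'b_h}I(h\text{ regular})\Big\}^{1/2}.
$$

Terms with disjoint $h$ are independent, and a term vanishes unless $|e_j|\le C\rho$ for all $j\in h$. The variance is therefore $O((k\sigma)^2(n\rho)^{2p-1})$. So the right side is $O(k\sigma n^{-1/4}L^C)$.

Finally, given the design, $b_h$ has density $D_h\prod_{j\in h}f(z_j'b)=D_hf_0^p(1+O(\rho^{1/2}))$ on $\mathcal B$. The set $2f_0\bar S_l\mathcal B$ contains the ball of radius $cn^{1/2}L^2$. Integrating the normal density, we obtain

$$
E\Psi(x)=r_l(1+O(\rho^{1/2}))
$$

uniformly for $\|x\|\le n^{1/2}L$. By (6) this range contains $\xi$. ∎

Note that $f_0$ has cancelled in the last step. This is why the limits do not depend on $F$.

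**Lemma 6.** *Let $M_n$ be the number of bases that are optimal at some time in $(\delta n,n]$. If $\sum_lr_l=O(u_n)$, then with probability 1*

$$
M_n=\sum_lr_l+o(u_n).
$$

*Proof.* The variables $R_l-E(R_l\mid\mathcal F_{l-g})$ are orthogonal when their indices differ by at least $g+k$. By Lemma 4(b), the second moment of their sum is at most

$$
C(g/k)(n/k)(k\sigma L^{11})^2=O((n\sigma L^{-3})^2).
$$

Lemma 5 and (4) now give $\sum R_l=\sum r_l+o(u_n)$ with probability 1, and also $\sum ER_l=O(u_n)$.

By Lemma 4(a) and (4), $M_n=|\bigcup\mathcal V_l|+o(u_n)$. The last block, which may extend beyond $n$, is negligible by (9). It remains to control the overlaps between blocks.

For $h\in\mathcal V_l$, let $T_h$ be the first time from $l+k$ onwards at which $h$ is optimal. Let $Y_l$ count the $h\in\mathcal V_l$ with $T_h\le2n$. Then

$$
0\le\sum R_l-\Big|\bigcup\mathcal V_l\Big|\le\sum Y_l.
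$$

Put $k_0=\lfloor kL^{-13}\rfloor$ and $H=\lceil k_0\sigma L^{11}\rceil$. Let $P_l$ be the number of ordered pairs $(h,h')$ in $\mathcal V_l$ with

$$
l+k+k_0\le T_h,\qquad T_h+k_0\le T_{h'}\le2n.
$$

By Lemma 4(b), w.o.p. any $k_0$ consecutive times contain at most $H$ of the $T_h\le 2n$. Arranging these times in increasing order shows that $P_l\ge\frac12(Y_l-2H)_+^2$.

Apply Lemma 3(b) at the stopping time $T_h$, and then at time $l+k$. This gives

$$
E(P_l\mid\mathcal F_{l+k})\le CR_l^2(\log L/L)^2.
$$

The factors $(\log L/L)^2$ are summable along our sequence. Hence, with $0/0=0$, we have $\sum_lP_l/R_l=o(u_n)$ with probability 1. Therefore

$$
\sum_lY_l\le\frac{CnH}k+\Big(2\sum_lR_l\Big)^{1/2}\Big(\sum_l\frac{P_l}{R_l}\Big)^{1/2}=o(u_n).\qquad∎
$$

The lemmas reduce both theorems to a calculation with fair signs. Let $\nu=1$ in Case 1 and $\nu=2/3$ in Case 2. Suppose that, for all $\theta$ and $\delta$,

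$$
\sum_lr_l\sim c_*(1-\delta^\nu)u_n.\tag{10}
$$

Since $N_n\ge M_n$, letting $\delta\downarrow0$ gives $\liminf N_n/u_n\ge c_*$ along the powers of $\theta$. Taking $\delta=1/\theta$ and adding the counts over successive windows gives $\limsup N_n/u_n\le c_*$ along the same sequence. As $N_n$ is nondecreasing, letting $\theta\downarrow1$ shows that $N_n/u_n\to c_*$ with probability 1 along all integers. So we need only verify (10).

*Proof of Theorem 1.* Let $Q=Ez_1z_1'$. Since $E(D^2)=p!\det Q$, formula (9) gives, uniformly in $l$,

$$
r_l\sim\frac{E(D_hv_h)}{2^pE(D^2)}.\tag{11}
$$

Fix $K=K_h$ and put

$$
q_t(w)=P(w+X_s\notin K\text{ for }1\le s\le t),\qquad\bar q_t=\int_Kq_t\,d\mu.
$$

Classify the points of the swept set by the last time at which the walk started from them is in $K$. This expresses $v_h$ as the sum over $t<k$ of the integrals of $q_t$ over $K$. The integrals are taken against $2\mu$, restricted alternately to even and odd first coordinates. Since $q_t$ decreases in $t$,

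$$
v_h=\sum_{t<k}\bar q_t+O(1).\tag{12}
$$

Let $\psi_s$ be the $\mu$-density of $X_s$. For $w\in K$ with integer first coordinate, the same decomposition gives

$$
1=q_t(w)+\sum_{s=1}^t\int_K\psi_s(y-w)\,q_{t-s}(y)\,\mu(dy).\tag{13}
$$

Suppose $p=2$. By Lemma 2, $\sum_{s\le t}\psi_s\sim\log t/(2\pi\sqrt{\det Q})$ uniformly on bounded subsets of $\mathbb Z\times\mathbb R$. As $q_{t-s}\ge q_t$, (13) yields, uniformly in $K$,

$$
\bar q_t\le(2\pi\sqrt{\det Q}+o(1))/\log t.
$$

Next use (13) with $2t$ in place of $t$, and average over $w\in K$. The first term tends to zero. The terms with $s>t$ total at most $Ct^{-1}\sum_{j<t}\bar q_j\to0$. In the remaining terms $q_{2t-s}\le q_t$. Hence $\bar q_t\log t\to2\pi\sqrt{\det Q}$.

By (12) and dominated convergence, $E(D_hv_h)\sim2\pi\sqrt{\det Q}\,E(D)\,k/L$. Here $\det Q=\operatorname{var}x_1$ and $D=|x_1-x_2|$. So (11) gives (10) with the constant in (a).

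Suppose $p\ge3$. Then $\bar q_t\downarrow\operatorname{cap}K$, and (11) and (12) give (10) with $c_*=\gamma$. Since $\sum_s\sup\psi_s<\infty$, we may let $t\to\infty$ in (13). This shows that $\operatorname{cap}K>0$.

Starting near $0$, the walk returns to $K$ in two steps with positive probability. Thus $\operatorname{cap}K<\mu(K)$. Finally, $\mu(K)/(2^pD)$ is the sum over the integers of the density of a sum of $p$ independent uniform variables on $[-1,1]$. This sum equals 1, so $0<\gamma<1$. ∎

*Proof of Theorem 2.* Let $h=\{i,j\}$ vary with $n$ so that

$$
l/n\to a\in[\delta,1],\qquad(l-i)/n\to\alpha_1,\qquad(l-j)/n\to\alpha_2,\qquad0<\alpha_2<\alpha_1<a.
$$

We first show that for fixed $T$, uniformly in $m\in[l,l+k)$,

$$
n^{-1/3}E\,\lambda\big(\mathcal C_h(0;m,\lfloor Tn^{2/3}\rfloor)\big)\to\Phi_\alpha(T).\tag{14}
$$

The left side is a Riemann sum of hitting probabilities over the starting values $(x,y)$ of $(n^{-1/3}U,V)$. By (8), these probabilities are bounded by $Ce^{-c(|x|+|y|)}$. It is therefore enough to prove their convergence when the starting point tends to $(x,y)$, for almost every $(x,y)$.

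By the theorems of Donsker and Skorokhod, we may assume that the rescaled path converges uniformly to $(x+B_t,\ y+\int_0^t(x+B_s)\,ds)$. The values of the integral at the zeros of $x+B$ are critical values of a $C^1$ function. By Sard's theorem they form a null set. Hence, for almost every $(x,y)$, the limit path almost surely avoids the finite set

$$
\{0\}\times\{\pm\alpha_1,\ \pm\alpha_2,\ \pm(\alpha_1-\alpha_2),\ \pm(\alpha_1+\alpha_2)\}.
$$

If the limit path also avoids $\{0\}\times J_\alpha$ up to time $T$, then for large $n$ the event (7) does not occur. Otherwise its first hit almost surely occurs before $T$, in the interior of one of the three intervals. By the strong Markov property, $x+B$ takes both signs immediately afterwards. The walk $U$ must then pass through $-1$, $0$ and $1$ while $V$ stays inside that interval, so (7) occurs. This proves (14).

Now split the block into pieces of length $\lfloor Tn^{2/3}\rfloor$. Subadditivity and (14) give

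$$
\limsup v_h/(k\sigma)\le\Phi_\alpha(T)/T.
$$

For a lower bound, take $T$ large. For each piece, consider the starting points whose path hits $K_h$ within the first $\lfloor(T-\sqrt T)n^{2/3}\rfloor$ steps of the piece, and in no later piece. These sets are disjoint. By (14) and Lemma 3(b),

$$
\liminf v_h/(k\sigma)\ge(1-CT^{-1/2})\,\Phi_\alpha(T-\sqrt T)/T.
$$

The right side is positive for large $T$, because $J_\alpha$ has positive length. It is also at least $(1-CT^{-1/2})(1-T^{-1/2})\Theta(\alpha)$. Hence

$$
v_h/(k\sigma)\to\Theta(\alpha)\in(0,C].
$$

We have $D_h\to\alpha_1-\alpha_2$ and $\det\bar S_l\sim a^4n^2/12$. Brownian scaling gives $\Theta(a\alpha)=a^{2/3}\Theta(\alpha)$. By (9) and bounded convergence,

$$
\frac{r_l}{k\sigma}\to\frac3{a^4}\iint_{0<\alpha_2<\alpha_1<a}(\alpha_1-\alpha_2)\Theta(\alpha)\,d\alpha=\frac23\,\kappa\,a^{-1/3}.
$$

Summation over the blocks gives (10) with $c_*=\kappa$.

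It remains to consider nonuniqueness. If $h$ is optimal at a time when the estimate is not unique, then $W_m(b_h)$ is one of the at most eight endpoints in (7). Given $b_h\in\mathcal B$, each endpoint has probability $O(n^{-2})$, by Lemma 2. The expected number of such pairs $(h,m)$ with $\delta n<m\le n$ is therefore $O(n^3\rho^2n^{-2})=O(L^4)$. By (4) and summation over windows, with probability 1 there are $o(n^{2/3})$ such pairs up to time $n$. Their number bounds the difference between $N_n$ and the count for any choice of estimates. ∎

## 4. General Fixed Designs

We now take the setting of Babu's Theorem 1. The $z_i$ are nonrandom, $S_n$ is nonsingular for large $n$, and

$$
d_n^2=\max_{i\le n}z_i'S_n^{-1}z_i.
$$

In this generality $EN_n$ is asymptotically determined by a coin-tossing problem. Let

$$
\tau_h=\min\Big\{m\ge\max h:\sum_{i\le m,\ i\notin h}\varepsilon_iz_i\in K_h\Big\}.
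$$

**Theorem 3.** *If $d_n(\log n)^{5/2}\to0$, then*

$$
EN_n\sim\Big(\frac\pi2\Big)^{p/2}\sum_hD_h\,E\big[(\det S_{\tau_h})^{-1/2};\ \tau_h\le n\big].
$$

**Corollary.** *(a) If $p=1$ and $z_i=1$, then $EN_n\sim(\pi n/2)^{1/2}$. Here both middle observations count as medians at even sample sizes.*

*(b) If $p=2$ and $d_n=O(n^{-1/2})$, then $EN_n=O(n/\log n)$.*

So the order in Theorem 1(a) is the largest possible, in expectation, for two-parameter designs with leverages $O(1/n)$.

The proof integrates over the value of $b_h$, as in the finite-sample density formula of Koenker and Bassett (1978); see also Portnoy (2012).

*Proof of Theorem 3.* Let $\nu_m$ be the number of bases that are first optimal at time $m$, and put

$$
a_m=(\pi/2)^{p/2}(\det S_m)^{-1/2}\sum_hD_hP(\tau_h=m).
$$

We show that

$$
E\nu_m=(1+o(1))a_m+O(m^{-2}).\tag{15}
$$

Both $E\nu_m$ and $a_m$ are invariant under linear changes of the design. So assume $S_m=I$, and write $d=d_m$ and $r=C_0(\log m)^{1/2}$.

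We first localize as in Babu's Lemmas 5 and 6. Let $G(b)=\sum_{i\le m}(|e_i-z_i'b|-|e_i|)$. On the sphere $\|b\|=r$ its mean is $(f_0+o(1))r^2$. Hoeffding's inequality gives

$$
P(G(b)\le f_0r^2/2)\le\exp(-f_0^2r^2/18).
$$

The function $G$ is $m^{1/2}$-Lipschitz. Use an $m^{-1/2}$-net of the sphere, which has $O(m^p)$ points, and take $C_0$ large. Then $G>0$ on the whole sphere, except with probability $O(m^{-p-2})$. By convexity, bases with $\|b_h\|>r$ contribute $O(m^{-2})$ to $E\nu_m$.

The probability that $h$ is first optimal at $m$ and $\|b_h\|\le r$ equals

$$
D_h\int_{\|b\|\le r}\prod_{j\in h}f(z_j'b)\;E[\Lambda_b;\ \tau_h=m]\,db,\qquad\Lambda_b=\prod_{i\le m,\ i\notin h}(1-\varepsilon_i\eta_i).\tag{16}
$$

Here $\eta_i=2F(z_i'b)-1=2f_0z_i'b+\tilde\eta_i$, with $|\tilde\eta_i|\le C|z_i'b|^{3/2}$. With sums over $i\le m$, $i\notin h$, expansion of the logarithm gives

$$
\log\Lambda_b=-2f_0b'\sum\varepsilon_iz_i-\sum\varepsilon_i\tilde\eta_i-2f_0^2\|b\|^2+O(d^{1/2}r^{5/2}).
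$$

On $\{\tau_h=m\}$ the first sum lies in $K_h$, so the first term is $O(dr)$.

Since $\sum\tilde\eta_i^2\le Cdr^3$, the second term is $O(d^{1/2}r^{5/2})$ outside an event of probability $m^{-C_1}$. The exponent $C_1$ can be taken as large as we like. As $E\Lambda_b^2\le m^C$, the Cauchy–Schwarz inequality disposes of that event.

By assumption $d^{1/2}r^{5/2}\to0$. Thus, uniformly in $h$ and $\|b\|\le r$,

$$
E[\Lambda_b;\ \tau_h=m]=(1+o(1))\,e^{-2f_0^2\|b\|^2}P(\tau_h=m)+O(m^{-p-3}).
$$

Substitute this in (16), use $f_0^p\int e^{-2f_0^2\|b\|^2}db=(\pi/2)^{p/2}$, and sum over the at most $m^p$ bases. This proves (15).

By the localization and the Borel–Cantelli lemma, for large $m$ every optimal basis has $|e_j|\le dr$ for $j\in h$, and $dr\to0$. So each basis is optimal only finitely often, and $EN_n\to\infty$. Summing (15) completes the proof. ∎

*Proof of the Corollary.* (a) If $j/n\to x$, then $\tau_{\{j\}}/n$ converges in law to the first zero of Brownian motion after time $x$. This zero has density $\sqrt x/(\pi y\sqrt{y-x})$ on $y>x$. Since $\tau_{\{j\}}\ge j$, dominated convergence gives

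$$
\frac{EN_n}{\sqrt n}\to\sqrt{\frac\pi2}\int_0^1y^{-1/2}\int_0^y\frac{\sqrt x}{\pi y\sqrt{y-x}}\,dx\,dy=\sqrt{\frac\pi2}.
$$

(b) Normalize so that $S_n=nI$. We have

$$
\det S_{m-1}/\det S_m=1-z_m'S_m^{-1}z_m\ge1-C/m.
$$

It follows that $S_{3n}\le CnI$, and hence $\|z_i\|\le C$ for $i\le3n$. Therefore

$$
\sum_{n<m\le2n}a_m\le Cn^{-1}\sum_{h\subset[1,2n]}P(n<\tau_h\le2n).\tag{17}
$$

For $n<m\le3n$, the characteristic function of $\sum_{i\le m,\,i\notin h}\varepsilon_iz_i$ is at most $e^{-cn\|\omega\|^2}$ in modulus on a fixed neighbourhood of zero. By Esseen's (1968) concentration inequality, this sum lies in any fixed disc with probability $O(1/n)$. Its expected number of visits to the disc during $(n,3n]$ is thus $O(1)$.

Beck (1983) proved that for any $t$ planar vectors $w_i$ of norm at most 1,

$$
P\Big(\Big\|\sum_{i\le t}\varepsilon_iw_i\Big\|\le\sqrt2\Big)\ge c/t,
$$

where $c>0$ is an absolute constant. Take the disc large enough. Then a hit of $K_h$ at a time $\tau_h\in(n,2n]$ is followed, on average, by at least $c\log n$ visits to the disc up to time $3n$. Hence $P(n<\tau_h\le2n)=O(1/\log n)$, and (17) is $O(n/\log n)$. Summation over dyadic intervals finishes the proof. ∎
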